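# Minimum Number of Frequent Patterns in Balanced Databases with Correlated Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lhote, Rioult and Soulet showed that a random database with $m$ independent attributes of density $p$ has on average about $\binom mj$ patterns of relative frequency at least $r$, where $p^{j+1}<r<p^j$. We study how far correlations can lower this number when $r$ is fixed, $m\to\infty$, and every item keeps frequency $p+o(1)$. For $j\ge2$ and $p\le1-1/j$, we find an explicit critical threshold $r^*$. Below $r^*$, their formula is an asymptotic lower bound for *every* such database. Just above $r^*$, the minimum is exactly $1-j!/j^j$ times their formula. For fixed $p$ and large $j$, a constant fraction of the patterns can be saved only when $1-r/p^j=O(1/\sqrt j)$, and this order is sharp. For attributes with $t$ equally frequent values, the corresponding window has width of order $1/j$. We find its sharp constant for every fixed $t$, and the limit of the minimum throughout the window for $t=2$.

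**Keywords:** data mining, frequent patterns, lower bounds, extremal databases

## 1 Introduction

A database describes *objects* by their *attributes*. A *pattern* is a conjunction of attribute values, and it is *frequent* when enough objects satisfy it. Many mining processes begin by listing the frequent patterns, so their number is a lower bound on the cost of these processes.

Lhote, Rioult & Soulet (2005) computed the average of this number in two random models. In the first, all entries are independent and equal to 1 with probability $p$. If the threshold is a proportion $r$ of the objects and $p^{j+1}<r<p^j$, the average is asymptotic to $\binom mj$. In the second model, items come in mutually exclusive groups. These correlations lower the average exponentially for a fixed threshold, but leave it asymptotically unchanged for a proportional one.

This leaves open whether better chosen correlations could lower the count for a proportional threshold. We therefore minimize the number of frequent patterns over all databases with the same item frequencies.

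For a range of thresholds, which we determine exactly when $p\le1/2$, no correlation gives any asymptotic gain. There the average-case formula is a lower bound for every database, including its constant. Beyond this range we construct databases with fewer patterns. For small thresholds, a noticeable gain is possible only when $r$ lies just below a power of $p$. The width of this window differs between the two frameworks, although their averages agree.

Section 2 fixes the notation and reviews earlier work. Sections 3 and 4 state the results for the two frameworks. Section 5 lists open problems and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Notations

A database has $n$ objects and $m$ attributes. On each object, each attribute takes a value in $\{1,\dots,t\}$. We write $\chi_{a,v}$ for the indicator of the objects on which attribute $a$ has value $v$. The *items* are the pairs $(a,v)$ with $v$ in a set $I$, and value $v$ has a target frequency $\pi_v$. There are two frameworks.

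1. In the **transactional** framework, $t=2$ and value 1 means "present". Here $I=\{1\}$ and $\pi=(p,1-p)$, with $0<p<1$.
2. In the **attribute/value** framework, $t\ge2$ and $I=\{1,\dots,t\}$. Every $\pi_v$ equals $p=1/t$. (Our $m$ is called $m_1$ by Lhote *et al.*)

**Definition 1 (frequent pattern)**
*A pattern is a nonempty set of items on distinct attributes. Its frequency is the proportion of objects having all its items. It is frequent if this proportion is at least $r$. The number of frequent patterns of a database $\mathcal B$ is $F(\mathcal B,r)$.*

### 2.2 Pattern mining

Level-wise algorithms such as A-PRIORI (Agrawal & Srikant, 1994) list frequent patterns by increasing length. On independent data they find almost all patterns of length $j$ and nothing longer.

One may try to remove patterns of length $j$ by making groups of attributes repel each other. Attributes within a group then attract each other, which can create order $m^{j+1}$ frequent patterns at the next level. Our results measure this trade-off. Closed patterns admit no comparable lower bound, since a database with identical columns has only boundedly many of them.

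### 2.3 Related work

Later work on these counts has dealt with specified random models. Lhote (2010) treats rows emitted by general sources, including dynamical sources. Emilion & Lévy (2009) compute the mean and variance of the number of closed patterns, and Bodini (2026) obtains its asymptotics and concentration. Kirsch *et al.* (2010) prove Poisson approximations for frequent patterns of a given length.

For arbitrary databases, Geerts *et al.* (2001) bound the number of candidates from above. The best lower bound we know for our problem comes from the convexity argument of Kővári, Sós & Turán (1954). The $j$-tuples of items have mean frequency at least $p^j$, and each has frequency at most $p$. So the frequent ones form a proportion at least
$$\frac{p^j-r}{p-r}.\tag{1}$$
This gives the order $m^j$, but with a constant below $p^{j-1}$. We shall see that the true constant is often 1.

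Several of our tools are borrowed. The reduction in Lemma 1 uses the energy increment behind weak regularity (Frieze & Kannan, 1999), in the spirit of Ramsey–Turán theory (Simonovits & Sós, 2001). We also use Zykov's theorem (1949), the interpolation method for moment problems (Karlin & Studden, 1966), the standard treatment of degenerate U-statistics (Serfling, 1980), and an inequality of Roosta-Khorasani, Székely & Ascher (2015).

## 3 Results with the transactional framework

### 3.1 Hypotheses

Sections 3.1 and 3.2 apply to both frameworks.

**Hypothesis 1 (proportional threshold)**
*The threshold $r$ does not depend on $m$, and $p^{j+1}<r<p^j$ for an integer $j\ge2$. We put $\delta=1-r/p^j$.*

**Hypothesis 2 (balance)**
*The database $\mathcal B_m$ has $m$ attributes and any number of objects. As $m\to\infty$, all its items have frequency $p+o(1)$, uniformly.*

For independent attributes, with $n$ and $m$ polynomially related, Theorems 3 and 6 of Lhote *et al.* give an average asymptotic to
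$$N_m=|I|^j\binom mj .$$

**Definition 2 (minimum ratio)**
*The minimum ratio is*
$$\kappa(r)=\inf\ \liminf_{m\to\infty}\frac{F(\mathcal B_m,r)}{N_m},$$
*where the infimum is over all balanced sequences $(\mathcal B_m)$.*

The ratio is at most 1 and is nonincreasing on $(p^{j+1},p^j)$. Any random model that is balanced with probability tending to 1 has at least $(\kappa(r)-o(1))N_m$ frequent patterns on average. When we let $j$ or $p$ vary, the limit in $m$ is always taken first.

### 3.2 Probabilistic model

Our lower bounds assume no model. Our examples all come from a latent class model.

Let $\Omega$ be a finite probability space, and write $\int$ for the mean over $\Omega$. A *profile* is a family $f=(f_1,\dots,f_t)$ of nonnegative functions on $\Omega$ with $\sum_vf_v=1$ and $\int f_v=\pi_v$. A *mixture* is a finitely supported probability law on the profiles of one space $\Omega$. In the transactional framework we identify $f$ with $f_1$.

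Given a mixture, assign profiles to the attributes in the prescribed proportions, up to rounding. Each object independently draws a class $\omega\in\Omega$. It then draws its values independently, using the law $f(\omega)$ for an attribute of profile $f$.

All upper bounds below hold for the average number of frequent patterns in such models, provided that $n/\log m\to\infty$.

### 3.3 Results

Put $q=1-1/j$ and assume $p\le q$. This covers every $p\le1/2$. Let $\tau\in(q,1)$ be the root of
$$\tau^{j+1}+(j^2-1)\tau=j(j-1).\tag{2}$$
Let $(w,u)\in(0,1)^2$ be the unique solution of
$$u\bigl(wq+(1-w)\tau\bigr)=p,\qquad u\bigl(wq+(1-w)\tau^{j+1}\bigr)=(1-w)\tau^j.\tag{3}$$
The critical threshold is
$$r^*=r^*(p,j)=(1-w)(\tau u)^j.$$

**Theorem 1**
*Let $j\ge2$ and $p\le1-1/j$. Then $p^{j+1}<r^*<p^j$, and there is $r^{**}\in(r^*,p^j]$ such that*
$$\kappa(r)=1\quad\text{for }p^{j+1}<r<r^*,\qquad\qquad \kappa(r)=1-\frac{j!}{j^j}\quad\text{for }r^*<r<r^{**}.$$

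For example, $p=1/2$ and $j=2$ give $r^*\approx0.198$. When $1/8<r<r^*$, every balanced database has at least $(1-o(1))\binom m2$ frequent patterns. Just above $r^*$, half of them can be removed, and no more. Figure 1 shows the model that achieves this.

| Class of objects | Weight | First half of the attributes | Second half |
|---|---|---|---|
| 0 | 0.722 | 0.523 | 0.523 |
| 1 | 0.139 | 0 | 0.878 |
| 2 | 0.139 | 0.878 | 0 |

FIG. 1 – The extremal model for $p=1/2$, $j=2$ (rounded probabilities that an item is present).

The next theorem shows that independence remains nearly optimal well beyond $r^*$ when $j$ is large.

**Theorem 2**
*For all $p\in(0,1)$ and $j\ge2$,*
$$\kappa(r)\ge\frac{j\delta^2}{j\delta^2+(32/p)^2}.$$
*If $p$ is fixed, $j\to\infty$ and $\sqrt j\,\delta\to y\in[0,\infty)$, then*
$$\limsup\kappa(r)\le1-\exp\bigl(-y^2/\ln^2p\bigr).$$
*Hence, for fixed $p$ and $j\to\infty$, we have $\kappa(r)\to1$ if and only if $\sqrt j\,\delta\to\infty$, and $\kappa(r)\to0$ if and only if $\sqrt j\,\delta\to0$.*

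For $r=p^{j+x}$ with fixed $p$ and $x\in(0,1)$, this gives $\kappa(r)=1-O(1/j)$. The classical bound (1) tends to zero exponentially at the same thresholds.

Sparse databases with short patterns leave more room for correlations.

**Theorem 3**
*For all $p\in(0,1)$, all $j\ge2$, and every positive integer $k$ with $k^jp^{j+1}<r$,*
$$\frac{p^j-r}{p^{1/j}r^{1-1/j}-r}\le\kappa(r)\le k^{1-j}.$$
*In particular, if $j$ is fixed, $r/p^j\to0$ and $r/p^{j+1}\to\infty$, then $\kappa(r)\sim(p^{j+1}/r)^{1-1/j}$.*

In this last regime it is asymptotically optimal to split both objects and attributes into disjoint clusters.

## 4 Results with the attribute/value framework

We now write $\kappa_t$ for the minimum ratio. Here $p=1/t$ and $\delta=1-rt^j$. Balance holds, for instance, when continuous attributes are cut at their quantiles, whatever their joint distribution.

In this framework, an object that avoids one value must favour another, and that value is also an item. This makes patterns harder to remove. Define
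$$V_t=\max\bigl\{\mathbb EX^2:\ \mathbb EX=0,\ \ \mathbb Ee^X\le t,\ \ \mathbb Ee^{-X/(t-1)}\le t\bigr\}.$$
Lemma 3 shows that the maximum is attained by a two-point law for which both inequalities are equalities. In particular, $V_2=\operatorname{arcosh}^2 2\approx1.734$.

**Theorem 4**
*Fix $t\ge2$, and let $j\to\infty$ with $j\delta\to y\in(0,\infty]$. If $y>V_t/2$, then $\kappa_t(r)=1$ for all large $j$. If $y<V_t/2$, then $\kappa_t(r)<1$ for all large $j$.*

So the formula $t^j\binom mj$ is the exact asymptotic minimum on all of $(t^{-j-1},t^{-j})$ except a part of relative length $\Theta(1/j)$.

To describe that part, let $Z$ be a standard Gaussian variable and put $W_t=\frac2t\operatorname{arcosh}^2t$.

**Theorem 5**
*Fix $t\ge2$, and let $j\to\infty$ with $j\delta\to y\in(0,\infty)$. Then*
$$\mathbb P\Bigl(Z^2\ge1-\frac{2y}{V_t}\Bigr)\le\liminf\kappa_t(r)\le\limsup\kappa_t(r)\le\mathbb P\Bigl(Z^2\ge1-\frac{2y}{W_t}\Bigr).$$
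*For $t=2$ the two bounds coincide.*

As $y\to0$, both bounds tend to $\mathbb P(|Z|\ge1)\approx0.317$ for every $t$. On this scale, correlations can thus remove about 68% of the frequent patterns at best. Much closer to $t^{-j}$ they can remove more.

**Theorem 6**
*Let $t,j\ge2$. Then $\kappa_t(r)\ge t^{1-j}$, with equality if $r>1/(t^j+t-1)$. Moreover, $\kappa_t(r)=1$ if $r<r^*(1/t,j)$. For $t=j=2$, the ratio is $1$ on $(1/8,1/5)$ and $1/2$ on $(1/5,1/4)$.*

## 5 Open problems

1. What is the critical threshold when $p>1-1/j$? The solution of (3) can then have $u>1$, which is not a probability.
2. Does $\kappa(r)$ converge when $\sqrt j\,\delta\to y\in(0,\infty)$, and to what?
3. What is the limit in Theorem 5 for $t\ge3$?
4. How large must $m$ be for the lower bounds to apply? The partition used in Lemma 1 gives only a poor estimate.

## 6 Conclusion

We compared the averages of Lhote, Rioult and Soulet for a proportional threshold with the minimum over all balanced databases. For $p\le1/2$, the two agree asymptotically up to an explicit threshold, where the transactional minimum jumps. For fixed density and large $j$, they differ by a constant fraction only in a window below $p^j$. Its relative width has order $1/\sqrt j$ for transactions and $1/j$ for attribute/value data. Outside these windows, the independent model gives nearly the smallest output that a frequent pattern miner can meet on balanced data.

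## A Proofs with the transactional framework

We first reduce the problem to mixtures, in both frameworks. We then prove a polynomial inequality, which gives Theorem 1, and a variance bound, which gives Theorem 2.

Call a profile *$s$-light* if $\int f_v^{j+1}\le s$ for every $v\in I$. A mixture is $s$-light if all its profiles are. Given a mixture, draw a profile $f$ and an independent uniform $v\in I$, and set $\varphi=f_v$. With independent copies $\varphi_1,\dots,\varphi_j$, put
$$S=\int\varphi_1\cdots\varphi_j,\qquad K(s)=\inf_{s\text{-light mixtures}}\mathbb P(S>s).$$
For a mixture, $\mathbb E$ and $\mathbb P$ refer to these draws, while $\int$ refers to $\Omega$.

**Lemma 1**
*In both frameworks, if $p^{j+1}<s<r<s'<p^j$, then $K(s')\le\kappa(r)\le K(s)$.*

**Proof 1 (Lemma 1)**
*Upper bound.* Take an $s$-light mixture, with its variable $S$, and put $s_1=(s+r)/2$. Replace each profile $f$ by $(1-\theta)f+\theta\pi$. Choose $\theta>0$ so small that products of at most $j+1$ functions change by at most $s_1-s$. All the new functions are bounded by some $b<1$. Generate a database from them as in Section 3.2, with $n/\log m\to\infty$.

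By Hölder's inequality, an object has a given pattern of length $\ell\ge j+1$ with probability at most $x_\ell=s_1b^{\ell-j-1}$. By Chernoff's bound, this pattern is frequent with probability at most $e^{-nD(r\|x_\ell)}$, where $D$ is the binary relative entropy. The quantity $D(r\|x_\ell)$ is positive and grows linearly in $\ell$, so it is at least $c\ell$ for some $c>0$. The expected number of frequent patterns longer than $j$ is therefore at most $\sum_{\ell>j}(tm)^\ell e^{-cn\ell}=o(1)$.

Likewise, the patterns of length $j$ with $S\le s$ contribute $o(1)$. There are $(\mathbb P(S>s)+o(1))N_m$ other patterns of length at most $j$. Finally, Hoeffding's inequality shows that the database is balanced with probability tending to 1. Hence $\kappa(r)\le\mathbb P(S>s)$.

*Lower bound.* Take a balanced sequence and pass to a subsequence realizing the lower limit of $F/N_m$. We may assume that $F=O(m^j)$ along it. Let $\Omega$ be the set of objects with the uniform law. Put $\Delta=(s'-r)/2$ and fix $0<\varepsilon<\Delta/(2j+2)$.

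For a nonempty set $C$ of attributes, let $\nu_C=|C|/m$, let $f_{C,v}$ be the average of $\chi_{a,v}$ over $a\in C$, and put
$$\eta(C)=\max_v\ \max_{|h|\le1}\ \frac1{|C|}\sum_{a\in C}\Bigl|\int(\chi_{a,v}-f_{C,v})h\Bigr|.$$
The energy of a partition of the attributes is $\sum_C\nu_C\sum_v\int f_{C,v}^2$, which lies in $[0,1]$. Split a class $C$ into $C^+$ and $C^-$ according to the sign of the integral above, for maximizing $v$ and $h$. By Cauchy–Schwarz, the energy increases by at least
$$\sum_\pm\nu_{C^\pm}\Bigl(\int(f_{C^\pm,v}-f_{C,v})h\Bigr)^2\ge\nu_C\,\eta(C)^2.$$
If $\sum_C\nu_C\eta(C)>\varepsilon^2$, splitting every class thus adds more than $\varepsilon^4$ to the energy. Starting from one class, we reach a partition into at most $L=2^{\varepsilon^{-4}}$ classes with $\sum_C\nu_C\eta(C)\le\varepsilon^2$. Call $C$ *good* if $\eta(C)\le\varepsilon$ and $\nu_C\ge\varepsilon/L$. The good classes have total weight at least $1-2\varepsilon$.

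Let $C_1,\dots,C_d$ be good classes, possibly repeated, and let $v_1,\dots,v_d\in I$. Choose independent uniform $a_i\in C_i$. Replacing one factor at a time gives
$$\mathbb E\Bigl|\int\prod_i\chi_{a_i,v_i}-\int\prod_if_{C_i,v_i}\Bigr|\le d\varepsilon.$$
By Markov's inequality,
$$\int\prod_if_{C_i,v_i}\ge r+\Delta\quad\Longrightarrow\quad\mathbb P\Bigl(\int\prod_i\chi_{a_i,v_i}\ge r\Bigr)\ge1-\frac{d\varepsilon}\Delta.\tag{4}$$
Only $O(m^{d-1})$ tuples repeat an attribute. If a good class had $\int f_{C,v}^{j+1}\ge r+\Delta$ for some $v\in I$, then (4) with $d=j+1$ would give order $m^{j+1}$ frequent patterns. For large $m$ this is impossible.

To correct the means, put $\theta=\Delta/(2j+2)$ and
$$f'_{C,v}=(1-\theta)f_{C,v}+\pi_v-(1-\theta)\int f_{C,v}.$$
For large $m$, balance implies that $f'_C$ is a profile within uniform distance $2\theta$ of $f_C$. Products of at most $j+1$ functions change by at most $\Delta$. The profiles $f'_C$ of the good classes, weighted proportionally to $\nu_C$, therefore form an $s'$-light mixture. Whenever $S>s'$ for this mixture, (4) applies with $d=j$. Thus
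$$F/N_m\ge(1-2\varepsilon)^j(1-j\varepsilon/\Delta)K(s')-o(1).$$
Let $\varepsilon\to0$. ∎

The left side of (2) minus the right side is increasing in $\tau$. It equals $q^{j+1}-q<0$ at $q$ and $j>0$ at 1. So $\tau$ is well defined.

**Lemma 2**
*Let $c=(1-\tau^j)/\tau^{j-1}$. On $[0,\infty)^j$,*
$$G(y)=c\prod_iy_i+\sum_i\Bigl(\frac{y_i^{j+1}}{j+1}-y_i\Bigr)+\frac{j(j-1)}{j+1}\ \ge\ 0.$$
*The zeros of $G$ are $(\tau,\dots,\tau)$ and the $j$ points having one coordinate $0$ and all others $1$.*

**Proof 2 (Lemma 2)**
The function $G$ tends to infinity with $y$, so it attains its minimum. Each term of the sum is at least $-j/(j+1)$, with equality only at $y_i=1$. This proves the lemma at points with a zero coordinate.

Now consider a minimum with all coordinates positive. Suppose two of them have different values $a$ and $b$, and let $c'$ be $c$ times the product of the others. Stationarity gives $c'b+a^j=1=c'a+b^j$. By the inequality of arithmetic and geometric means,
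$$c'=\frac{b^j-a^j}{b-a}=\sum_{k=0}^{j-1}a^kb^{j-1-k}>j(ab)^{(j-1)/2}.$$
The Hessian in these two coordinates then has determinant $j^2(ab)^{j-1}-c'^2<0$, a contradiction.

So all coordinates equal the unique positive root of $cx^{j-1}+x^j=1$, which is $\tau$. At that point,
$$G=-(j-1)\tau-\frac{\tau^{j+1}}{j+1}+\frac{j(j-1)}{j+1}=0$$
by (2). ∎

**Proof 3 (Theorem 1)**
*The extremal tuple.* The second equation of (3) defines $u$ as a decreasing function of $w\in[0,1]$, going from $1/\tau$ to 0. Since $\tau>q$, the left side of the first equation then decreases from 1 to 0. So there is a unique solution, and it satisfies $u<p/q\le1$.

Let $\Omega=\{0,\dots,j\}$, with mass $1-w$ at 0 and $w/j$ at each other point. For $1\le i\le j$, let $\varphi_i^*$ equal $\tau u$ at 0, vanish at $i$, and equal $u$ elsewhere. By (3),
$$\int\varphi_i^*=p,\qquad\int(\varphi_i^*)^{j+1}=\int\varphi_1^*\cdots\varphi_j^*=r^*.$$
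The uniform mixture of these profiles shows that $K(s)\le1-j!/j^j$ for $s\ge r^*$.

*Below $r^*$.* The function $G(\varphi_1^*/u,\dots,\varphi_j^*/u)$ vanishes identically. Subtracting its integral, we obtain for any profiles $\varphi_1,\dots,\varphi_j$ on any space
$$0\le\int G\Bigl(\frac{\varphi_1}u,\dots,\frac{\varphi_j}u\Bigr)=\frac c{u^j}\Bigl(\int\prod_i\varphi_i-r^*\Bigr)+\sum_i\frac{\int\varphi_i^{j+1}-r^*}{(j+1)u^{j+1}}.\tag{5}$$
If the profiles are $s$-light with $s<r^*$, then $\int\prod_i\varphi_i>r^*$. Hence $K(s)=1$ for $s<r^*$.

Jensen's inequality for the nonconstant function $\varphi_1^*$ gives $r^*>p^{j+1}$. Applying (5) to constant profiles then gives $p^j>r^*$.

*Just above $r^*$.* Call a $j$-tuple of $s$-light profiles *rare* if $\int\prod_i\varphi_i\le s$. For a rare tuple, the integral in (5) is $O(s-r^*)$.

As $s\downarrow r^*$, every weak limit of the joint laws of rare tuples is therefore carried by the $j+1$ zeros of $G(\cdot/u)$, and each coordinate has mean $p$. Equality of the means forces equal masses on the $j$ boundary zeros. Since $\tau\ne q$, the common mean determines their total mass. The only possible limit is thus the law of $(\varphi_1^*,\dots,\varphi_j^*)$.

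Put $U(\varphi)=\{\varphi<\tau u/2\}$ and $D(\varphi)=\{\tau u/2\le\varphi\le(1+\tau)u/2\}$, and let $|\cdot|$ denote measure in $\Omega$. By compactness, the following limits hold uniformly over entries $\varphi,\varphi'$ in different positions of a rare tuple:
$$|U(\varphi)|\to\frac wj,\qquad|D(\varphi)|\to1-w,\qquad\bigl|(U(\varphi)\cup D(\varphi))\cap U(\varphi')\bigr|\to0.$$

Given an $s$-light mixture, join two of its profiles if they occur in different positions of some rare tuple. For $s$ close enough to $r^*$, this graph has no loop. It also has no clique $\varphi_0,\dots,\varphi_j$. Otherwise $D(\varphi_0),U(\varphi_0),\dots,U(\varphi_j)$ would be almost disjoint sets of total measure $1+w/j+o(1)$.

The weighted form of Zykov's theorem states that, in a graph with no clique of size $j+1$, any $j$ independent identically distributed vertices form a $j$-clique with probability at most $j!/j^j$. (The probability is affine under transfers of mass between nonadjacent vertices. It is therefore maximized on a clique, where uniform weights are best.) Rare tuples are cliques, so $K(s)\ge1-j!/j^j$ for $s$ close to $r^*$. Lemma 1 completes the proof. ∎

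**Proof 4 (Theorem 2)**
*Lower bound.* Take an $s$-light mixture with $s<p^j$. Put $\rho=1/p$ and $Y=\varphi/p$, so that $\int Y=1$ and $\int Y^{j+1}\le\rho$.

Let $M(\omega)=\mathbb EY(\omega)$ and $h=(1+j(M-1))_+$. Then $h\le M^j$ and $\int h\ge1$. For $x\ge0$, let $\Omega_x=\{h>x\}$. On this set,
$$M>1+(x-1)/j\ge1/2.$$
Put $X=Y/M$ on $\Omega_0$, so that $\mathbb EX(\omega)=1$. Then
$$\frac S{p^j}\ \ge\ T:=\int_{\Omega_0}h\prod_iX_i=\int_0^\infty T_x\,dx,\qquad\text{where }T_x=\int_{\Omega_x}\prod_iX_i.$$
We have $\mathbb ET=\int h\ge1$, and it remains to bound the variance of $T$.

For any nonnegative random variable $A$, Jensen's inequality gives
$$\bigl(1+\operatorname{mean}(A-1)_+\bigr)^{j+1}\le\operatorname{mean}\max(A,1)^{j+1}\le1+\operatorname{mean}A^{j+1}.\tag{6}$$
Applied on $\Omega$, this yields $\int|Y-1|=2\int(Y-1)_+\le2\rho/j$ for every profile. The same bound holds for $M$ by averaging. So every profile satisfies
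$$\int_{\Omega_0}|X-1|\le2\int|Y-M|\le8\rho/j.\tag{7}$$

At a point $\omega\in\Omega_0$, put $\sigma^2=\operatorname{Var}X$, $d=\mathbb E(X-1)_+$ and $R=\mathbb EX^{j+1}$. By (6), $(1+d)^j-1\le R$. Jensen's inequality for the law of $X$ biased by $X$ gives $(1+\sigma^2)^j\le R$. The polynomial $\psi(z)=((1+z)^j-1)/z$ is increasing for $z\ge0$. Taking $z=\max(d,\sigma^2)$, we get
$$d\,\psi(\sigma^2)\le z\psi(z)\le R.\tag{8}$$

Let $k(\omega,\omega')$ be the covariance of $X(\omega)$ and $X(\omega')$. It lies between $-1$ and $\max(\sigma^2(\omega),\sigma^2(\omega'))$. Therefore
$$(1+k)^j-1\le|k|\bigl(\psi(\sigma^2(\omega))+\psi(\sigma^2(\omega'))\bigr).$$
Since $\mathbb E|X(\omega)-1|=2d(\omega)$, (7) gives $\int_{\Omega_0}|k(\omega,\cdot)|\le16\rho\,d(\omega)/j$. Using (8), and then $R=\mathbb EY^{j+1}/M^{j+1}$, we find
$$\operatorname{Var}T_x=\iint_{\Omega_x^2}\bigl((1+k)^j-1\bigr)\le\frac{32\rho}j\int_{\Omega_x}R\le\frac{32\rho^2}j\Bigl(1+\frac{x-1}j\Bigr)^{-j-1}.$$
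Minkowski's inequality now gives
$$\sqrt{\operatorname{Var}T}\le\int_0^\infty\sqrt{\operatorname{Var}T_x}\,dx\le2\rho\sqrt{\frac{32}j}\Bigl(\frac j{j-1}\Bigr)^{(j+1)/2}\le\frac{32\rho}{\sqrt j}.$$
With $\delta'=1-s/p^j$, Cantelli's inequality yields
$$\mathbb P(S>s)\ge\frac{j\delta'^2}{j\delta'^2+(32\rho)^2}.$$
Apply Lemma 1 and let $s\downarrow r$.

*Upper bound.* Fix $y<y_1<y_2$ and $0<\alpha<\ln(1/p)$. Put
$$s=p^j\Bigl(1-\frac{y_1}{\sqrt j}\Bigr),\qquad k=\Bigl\lceil\frac{y_2\sqrt j}\alpha\Bigr\rceil,\qquad\beta=\frac{k\alpha}j,\qquad\theta=\ln\frac jk.$$
For large $j$, we have $p^{j+1}<s<r$. Let $\Omega=\{0,\dots,k\}$, with mass $1-\beta$ at 0 and $\alpha/j$ at each other point. We use two kinds of profiles $pY$.

- For $1\le i\le k$, the *special* function $Y^{(i)}$ vanishes at $i$ and equals $(1-\alpha/j)^{-1}$ elsewhere. Each has probability $\theta/j$.
- The *ordinary* function $Y^{(0)}$ equals $1-\frac{\theta\beta}{j(1-\beta)}$ at 0 and $1+\theta/j$ elsewhere. It has the remaining probability.

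All these functions have mean 1, and $0\le pY\le1$ for large $j$. The $(j+1)$-th moment tends to $e^\alpha$ for a special function. For the ordinary function it is at most $1+\beta e^{\theta+\theta/j}=1+\alpha+o(1)$. Since $s/p^{j+1}\to1/p>e^\alpha$, the mixture is $s$-light for large $j$.

Consider the number of special profiles missed by the $j$ draws. Its $\ell$-th factorial moment is
$$k(k-1)\cdots(k-\ell+1)(1-\ell\theta/j)^j\longrightarrow(y_2/\alpha)^{2\ell}.$$
This number is asymptotically Poisson. So all special profiles appear with probability tending to $e^{-y_2^2/\alpha^2}$, and in that case the product vanishes outside the point 0.

The number $H$ of special draws has mean $k\theta$ and variance at most $k\theta=o(k^2)$. Thus $H=k\theta+o(k)$ with probability tending to 1. When both events hold,
$$\ln\frac S{p^j}\le-\beta-\theta\beta\Bigl(1-\frac Hj\Bigr)+\frac{H\alpha}{j-\alpha}=-\beta+o(\beta).$$
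Since $\beta\sqrt j\to y_2>y_1$, we then have $S\le s$ for large $j$. By Lemma 1, $\limsup\kappa(r)\le1-e^{-y_2^2/\alpha^2}$. Let $y_2\downarrow y$ and $\alpha\uparrow\ln(1/p)$.

The two equivalences in the theorem follow by passing to subsequences. ∎

**Proof 5 (Theorem 3)**
For an $s$-light mixture, $\mathbb ES=\int(\mathbb E\varphi)^j\ge p^j$. Hölder's inequality gives $\int\varphi^j\le p^{1/j}s^{1-1/j}$ for each profile, and hence $S\le p^{1/j}s^{1-1/j}$. Therefore
$$p^j\le s+\mathbb P(S>s)\bigl(p^{1/j}s^{1-1/j}-s\bigr).$$
The lower bound follows from Lemma 1 as $s\downarrow r$.

For the upper bound, let $\Omega=\{1,\dots,k\}$ be uniform and take the uniform mixture of the functions $kp\,\mathbf 1_{\{i\}}$. They are profiles because $kp\le k^jp<1$. They are $s$-light for $k^jp^{j+1}<s<r$, and $S=0$ unless all $j$ draws coincide. Hence $\kappa(r)\le k^{1-j}$.

The last claim follows by taking the largest admissible $k$. ∎

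## B Proofs with the attribute/value framework

For a profile $f$, put $g_v=tf_v-1$. Then $\int g_v=0$, $\sum_vg_v=0$ and $-1\le g_v\le t-1$. If $f$ is $s$-light with $s<t^{-j}$, each $g=g_v$ satisfies
$$\int(1+g)^{j+1}\le t,\qquad\int\Bigl(1-\frac g{t-1}\Bigr)^{j+1}\le t.\tag{9}$$
The second inequality follows by convexity, since $1-g_v/(t-1)$ is the average of $1+g_{v'}$ over $v'\ne v$. Implicit constants below may depend on $t$.

**Lemma 3**
*There are $a,b>0$ such that the centred variable $X^*$ with values $a$ and $-b$ satisfies $\mathbb Ee^{X^*}=\mathbb Ee^{-X^*/(t-1)}=t$. For any such pair, $V_t=ab$.*

**Proof 6 (Lemma 3)**
For fixed $b$, the quantity $\mathbb Ee^{X^*}=(be^a+ae^{-b})/(a+b)$ increases strictly from 1 to infinity with $a$. It equals $t$ at a unique $a(b)>\ln t$, which is continuous in $b$. Along this curve, $\mathbb Ee^{-X^*/(t-1)}$ tends to 1 as $b\to0$ and to infinity as $b\to\infty$. This proves existence.

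Interpolate $e^x$ and $e^{-x/(t-1)}$ by cubics with double nodes at $a$ and $-b$. Both functions have positive fourth derivative, so each lies above its interpolant. Their third derivatives have opposite signs, and so do the leading coefficients of the two cubics.

Some positive combination $\Phi$ of the two exponentials therefore has a quadratic interpolant $Q\le\Phi$. The leading coefficient of $Q$ is positive, because $Q'(a)=\Phi'(a)>\Phi'(-b)=Q'(-b)$. For every $X$ allowed in the definition of $V_t$,
$$\mathbb EQ(X)\le\mathbb E\Phi(X)\le\mathbb E\Phi(X^*)=\mathbb EQ(X^*).$$
Both variables are centred, so $\mathbb EX^2\le\mathbb E(X^*)^2=ab$. ∎

**Lemma 4**
*As $j\to\infty$, uniformly over $s$-light profiles with $s<t^{-j}$, the function $x=jg_v$ satisfies*
$$\bigl|\{|x|>z\}\bigr|\le2t\cdot2^{-z/(t-1)}\quad(z\ge0),\qquad\int|x|^3=O(1),\qquad\int x^2\le V_t+o(1).$$

**Proof 7 (Lemma 4)**
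The set is empty if $z>j(t-1)$. Otherwise $(1+\frac z{j(t-1)})^j\ge2^{z/(t-1)}$, and the tail bound follows from (9) by Markov's inequality. It implies the bound on the third moment.

Any sequence of such functions with $j\to\infty$ thus has a subsequence converging in law, together with its first two moments, to a centred variable $X$. Fatou's lemma and (9) give $\mathbb Ee^X\le t$ and $\mathbb Ee^{-X/(t-1)}\le t$. Hence $\mathbb EX^2\le V_t$. ∎

**Proof 8 (Theorem 4)**
Let $g^{(1)},\dots,g^{(j)}$ be components of $s$-light profiles, with $s<t^{-j}$. By Lemma 4, all of them lie in $[-1/2,1/2]$ outside a set of exponentially small measure. On this interval, $\ln(1+g)\ge g-g^2/2-|g|^3$. Outside the exceptional set we therefore have
$$\prod_i(1+g^{(i)})\ge1+\sum_i\Bigl(g^{(i)}-\tfrac12(g^{(i)})^2-|g^{(i)}|^3\Bigr).$$
Everywhere, the left side is nonnegative and the right side is $O(j)$. Integrating and using Lemma 4 gives, uniformly,
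$$t^jS\ge1-\frac{V_t+o(1)}{2j}.$$
If $y>V_t/2$, choose $V_t/2<y'<y$ and $s=t^{-j}(1-y'/j)$. For large $j$, we have $s>r$ and $K(s)=1$. By Lemma 1, $\kappa_t(r)=1$.

If $y<V_t/2$, take $a,b$ from Lemma 3. Choose $\theta\in(0,1)$ and $y'$ with $y<y'<\theta^2ab/2$. Put $s=t^{-j}(1-y'/j)$, which is below $r$ for large $j$.

Let $\Omega=\mathbb Z/j\mathbb Z$ be uniform and let $k=\lfloor jb/(a+b)\rfloor$. Let $x$ equal $\theta a$ at $k$ points and $-\theta ak/(j-k)$ at the others. Then $x$ is centred and bounded, and it converges in law to $\theta X^*$. Define $j$ profiles, indexed by $i\in\Omega$, by
$$g_1(\omega)=\frac{x(\omega+i)}j,\qquad g_v=-\frac{g_1}{t-1}\quad(v\ge2).$$
By Jensen's inequality, each $\int(1+g_v)^{j+1}$ has a limit at most $t^\theta<t$. Since $st^{j+1}\to t$, the profiles are $s$-light for large $j$.

In their uniform mixture, there is a positive probability of drawing every profile once, each time with $v=1$. In that case
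$$t^jS=\prod_{\omega\in\Omega}\Bigl(1+\frac{x(\omega)}j\Bigr)=1-\frac{\theta^2ab+o(1)}{2j}<t^js.$$
Hence $\kappa_t(r)\le K(s)<1$. ∎

The next proof uses Theorem 2 of Roosta-Khorasani *et al.* (2015), in the following special case. If $Z_1,\dots,Z_D$ are independent standard Gaussian variables, $\lambda_k\ge0$, $\sum_k\lambda_k=1$ and $z<1$, then
$$\mathbb P\Bigl(\sum_k\lambda_kZ_k^2\le z\Bigr)\le\mathbb P(Z^2\le z).\tag{10}$$

**Proof 9 (Theorem 5)**
By Lemma 1, it suffices to prove the bounds for $K(s)$ whenever $j(1-st^j)\to y$.

*Reduction to a quadratic form.* Take an $s$-light mixture and write $t\varphi_i=1+g^{(i)}$ and $x_i=jg^{(i)}$. Fix $\omega$. The variables $g^{(i)}(\omega)$ are independent, and they are centred because $v$ is uniform and $\sum_vg_v=0$. Let $z(\omega)$ be $j$ times their variance. Their elementary symmetric polynomials $e_d$ are orthogonal and satisfy $\mathbb Ee_d^2\le z^d/d!$. Write
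$$\prod_i(1+g^{(i)})=1+e_1+e_2+R.$$

If $z\le1$, orthogonality gives $\mathbb E|R|\le z^{3/2}$. If $z>1$, we use that the product is nonnegative with mean 1, and obtain $\mathbb E|R|\le2+\sqrt z+z\le4z^{3/2}$. By Jensen's inequality and Lemma 4,
$$\int z^{3/2}\le j^{3/2}\,\mathbb E\int|g^{(1)}|^3=O(j^{-3/2}).$$
Since $\int e_1=0$, it follows that
$$\mathbb E\bigl|j(t^jS-1)-U\bigr|=O(j^{-1/2}),\qquad\text{where }U=\frac1j\sum_{i<l}\int x_ix_l.\tag{11}$$

*Lower bound.* Take any sequence of $s$-light mixtures, and pass to a subsequence realizing $\limsup\mathbb P(S\le s)$. Expand $x_i$ in an orthonormal eigenbasis of its covariance operator on $L^2(\Omega)$. Its coordinates $\xi_{i,k}$ are centred and uncorrelated, with variances $\lambda_1\ge\lambda_2\ge\cdots$, completed by zeros. By Lemma 4, they are uniformly bounded and $\sum_k\lambda_k\le V_t+o(1)$. Along a further subsequence, each $\lambda_k$ has a limit $\bar\lambda_k$.

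We have $U=\sum_kU_k$, where
$$2U_k=\Bigl(\frac1{\sqrt j}\sum_i\xi_{i,k}\Bigr)^2-\frac1j\sum_i\xi_{i,k}^2.$$
The $U_k$ are orthogonal and $\mathbb EU_k^2\le\lambda_k^2/2$. Therefore
$$\mathbb E\Bigl(\sum_{k>D}U_k\Bigr)^2\le\lambda_{D+1}\sum_k\lambda_k=O(1/D).$$
For fixed $D$, the central limit theorem and the law of large numbers for bounded triangular arrays show that $\sum_{k\le D}U_k$ converges in law to $\frac12\sum_{k\le D}\bar\lambda_k(Z_k^2-1)$.

Let $0<y'<y$ and $\Lambda=\sum_{k\le D}\bar\lambda_k\le V_t$. By (10) if $\Lambda>0$, and trivially otherwise,
$$\mathbb P\Bigl(\sum_{k\le D}\bar\lambda_kZ_k^2\le\Lambda-2y'\Bigr)\le\mathbb P\Bigl(Z^2\le1-\frac{2y'}{V_t}\Bigr).$$
With (11) and Chebyshev's inequality, this gives
$$\limsup\mathbb P(S\le s)\le\mathbb P\Bigl(Z^2\le1-\frac{2y'}{V_t}\Bigr)+O\Bigl(\frac1{D(y-y')^2}\Bigr).$$
Let $D\to\infty$, and then $y'\uparrow y$.

*Upper bound.* Fix $0<\alpha<\operatorname{arcosh}t$. On the uniform space $\Omega=\{-1,1\}$, take the single profile
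$$g_1(\omega)=\alpha\omega/j,\qquad g_2=-g_1,\qquad g_v=0\quad(v>2).$$
It is $s$-light for large $j$, because $\cosh\alpha<t$. The covariance operator has a single nonzero eigenvalue, $\lambda=2\alpha^2/t$. By (11), $j(t^jS-1)$ converges in law to $\lambda(Z^2-1)/2$. Hence $\mathbb P(S>s)\to\mathbb P(Z^2\ge1-2y/\lambda)$. Let $\alpha\uparrow\operatorname{arcosh}t$.

For $t=2$, Lemma 3 applies with $a=b=\operatorname{arcosh}2$, so $V_2=W_2$. ∎

**Proof 10 (Theorem 6)**
Fix $j$ attributes and a value of the first one. The objects with this value are divided among $t^{j-1}$ patterns on these attributes. One of these patterns has frequency at least $t^{-j}-o(1)>r$. Hence $F\ge t\binom mj$ for large $m$, and $\kappa_t(r)\ge t^{1-j}$.

Put $s=1/(t^j+t-1)$. Let $\Omega=\{0,\dots,t\}$, with mass $t^js$ at 0 and $(t-1)s/t$ at each other point. Take the single profile with $f_v(0)=1/t$, $f_v(v)=1$, and $f_v=0$ elsewhere. Then $\int f_v^{j+1}=s$. Also $S=s$ unless the $j$ values drawn are all equal. So $K(s)\le t^{1-j}$, and Lemma 1 gives $\kappa_t(r)=t^{1-j}$ for $r>s$.

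Each component $f_v$ of a profile is a transactional profile with $p=1/t\le1/2$. Inequality (5) therefore gives $K(s)=1$ for $s<r^*(1/t,j)$.

Finally, let $t=j=2$. Averaging the two lightness conditions gives $1+3\int g^2\le8s$. By Cauchy–Schwarz,
$$4S=1+\int g^{(1)}g^{(2)}\ge\frac{4-8s}3,$$
which exceeds $4s$ when $s<1/5$. Thus $K(s)=1$ for $s<1/5$, and Lemma 1 completes the proof. ∎

## References

AGRAWAL R. & SRIKANT R. (1994). Fast algorithms for mining association rules. In *VLDB'94*.

BODINI O. (2026). Formal concepts in random binary contexts: asymptotic enumeration, concentration, and higher-dimensional extensions. arXiv:2612.13217.

EMILION R. & LÉVY G. (2009). Size of random Galois lattices and number of closed frequent itemsets. *Discrete Applied Mathematics*, **157**.

FRIEZE A. & KANNAN R. (1999). Quick approximation to matrices and applications. *Combinatorica*, **19**, 175–220.

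GEERTS F., GOETHALS B. & VAN DEN BUSSCHE J. (2001). A tight upper bound on the number of candidate patterns. In *ICDM'01*, p. 155–162.

KARLIN S. & STUDDEN W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

KIRSCH A., MITZENMACHER M., PIETRACAPRINA A., PUCCI G., UPFAL E. & VANDIN F. (2010). An efficient rigorous approach for identifying statistically significant frequent itemsets. arXiv:1002.1104.

KŐVÁRI T., SÓS V. T. & TURÁN P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, **3**, 50–57.

LHOTE L. (2010). Number of frequent patterns in random databases. In *Advances in Data Analysis*. Birkhäuser. HAL hal-01082026.

LHOTE L., RIOULT F. & SOULET A. (2005). Average number of frequent and closed patterns in random databases. In *Conférence d'Apprentissage (CAp'05)*, p. 345–360.

ROOSTA-KHORASANI F., SZÉKELY G. J. & ASCHER U. M. (2015). Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables. *SIAM/ASA Journal on Uncertainty Quantification*, **3**. Theorem numbering from arXiv:1404.0122.

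SERFLING R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

SIMONOVITS M. & SÓS V. T. (2001). Ramsey–Turán theory. *Discrete Mathematics*, **229**, 293–340.

ZYKOV A. A. (1949). On some properties of linear complexes. *Matematicheskii Sbornik*, **24**, 163–188.
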